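\documentclass[acmsmall,nonacm]{acmart}

\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\pp}{\mathtt{p}}
\newcommand{\pq}{\mathtt{q}}
\newcommand{\pr}{\mathtt{r}}
\newcommand{\nil}{\mathbf{0}}
\newcommand{\tend}{\mathtt{end}}
\newcommand{\flip}[3]{\mathsf{flip}(#1)\{#2,\,#3\}}
\newcommand{\cond}[3]{\mathsf{if}\ #1\ \mathsf{then}\ #2\ \mathsf{else}\ #3}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\subt}{\leqslant}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Cyl}{\mathsf{Cyl}}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\df}{\mathsf{df}}
\newcommand{\live}{\mathsf{live}}
\newcommand{\Pdf}{\Prob^{\min}_{\df}}
\newcommand{\Plive}{\Prob^{\min}_{\live}}
\newcommand{\rn}[1]{\textnormal{\footnotesize[\textsc{#1}]}}

\begin{document}

\title{Shadow Paths for Probabilistic Multiparty Session Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

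\begin{abstract}
A randomised multiparty session can be analysed by model checking its types.
This rests on a transfer theorem of Junge, Lee, Paulus, Yoshida and Parker.
In their synchronous calculus with guarded recursion, a session typed by a safe
context inherits deadlock-freedom and liveness from that context, together with
lower bounds on the probabilities of both properties under fair scheduling.
We give a simpler, self-contained proof under the same hypotheses.
Each fair path of the session is mapped to a fair path of the context, its
\emph{shadow}, on which every type commits at once to the output that its
process will later reach. This map proves the qualitative statements.
A product martingale shows that looking ahead does not bias the coins of the
context, so the law of the shadow is a mixture of the laws of fair schedulers.
This proves the bounds, and extends them to every measurable property of the
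communication sequence and the set of terminating participants.
The proof needs no subject reduction, no reduction semantics on distributions,
and no reordering of the session's scheduler.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

\myparagraph{Probabilistic multiparty session types.}
In the bottom-up theory of multiparty sessions~\cite{SY19}, each participant is
typed separately, and behavioural properties are checked on the resulting
\emph{typing context}. Junge et al.~\cite{JLPYP27} extend this theory to
processes that flip coins. A session $M$ may have infinitely many states, but
its context $\Delta$ is a finite Markov decision process. A model checker can
therefore compute the least probabilities $\Pdf(\Delta)$ and $\Plive(\Delta)$ of
deadlock-freedom and liveness over fair schedulers.

\myparagraph{The transfer theorem.}
The main result of that paper \cite[Theorems~4.26 and~4.27]{JLPYP27} carries
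these guarantees back to the session. If $\vdash M:\Delta$, a judgement that
includes safety of $\Delta$, then
\[
\begin{array}{c@{\qquad\qquad}c}
\df(\Delta)\Rightarrow\df(M), & \Pdf(\Delta)\le\Pdf(M),\\[1mm]
\live(\Delta)\Rightarrow\live(M), & \Plive(\Delta)\le\Plive(M).
\end{array}
\]
The difficulty is that a type compresses a whole tree of flips into one toss.
A scheduler for $M$ can stop half-way down that tree and use what it has seen to
decide a race between participants. No scheduler for $\Delta$ has this kind of
partial knowledge.

The original proof first replaces the scheduler of $M$ by an
\emph{internal-first} one, which finishes all internal steps before any
communication. It lifts reduction and typing to distributions, couples the
normal forms of the two sides, and resamples session histories conditionally on
the context, round by round. Finally it removes the auxiliary randomness.
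It also uses subject reduction, which depends on the closure of safety under
merging and subtyping, and through that on a simulation between contexts
\cite[\S\S C.2--C.4]{JLPYP27}.

\subsection*{Overview}
We leave the session and its scheduler as they are, and obtain the path of the
context as a \emph{function} of the path of the session.

\myparagraph{Step (1): Inverting one process.}
A typed process reaches $\nil$, an input or an output after finitely many
internal steps. The distribution of what it reaches is described by one summand
of its type. Apart from substitution, this is all we prove about typing
derivations.

\myparagraph{Step (2): Looking ahead.}
Take a fair path of $M$. At the start, and after each communication, we look
ahead to see which output each process will reach, and move its type to that
branch immediately. Communications are copied. The resulting \emph{shadow} is a
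fair path of $\Delta$. It deadlocks, or is live, exactly when the original does.

\myparagraph{Step (3): Checking the odds.}
However a fair scheduler interleaves the pending flips, their outcomes at
different participants are independent. Hence every toss on the shadow has the
odds written in the type. Any law on paths with this property is an average of
the laws of schedulers, and an average is at least the infimum.

\myparagraph{Contributions and Outline.}
Our contribution is the shadow map and the computation of its law.
\textbf{\S\ref{sec:processes}} and \textbf{\S\ref{sec:types}} recall the calculus
and typing system of~\cite{JLPYP27} and carry out Step~(1).
\textbf{\S\ref{sec:properties}} carries out Steps~(2) and~(3). It obtains an
exact representation of the observable behaviour of a fairly scheduled typed
session (Theorem~\ref{thm:mixture}), and then all four statements above
(Theorem~\ref{thm:transfer}).
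\textbf{\S\ref{sec:related}} compares the two proofs and credits the ideas we
reuse. The appendices prove the two known lemmas whose proofs are deferred, and
reconcile our presentation of paths with the original one. No result
of~\cite{JLPYP27} is assumed. Its translation into PRISM is a separate matter,
which we do not revisit.

\section{Probabilistic Processes and Sessions}
\label{sec:processes}

\myparagraph{Expressions} $e$ are the usual arithmetic and Boolean ones, with
sorts $B\in\{\mathtt{bool},\mathtt{nat},\mathtt{int}\}$; see
\cite{JLPYP27,GJPSY19}. We use two standard facts about them. Sorting is
preserved when a variable is replaced by a value of its sort. A closed
expression of sort $B$ evaluates to exactly one value, which has sort $B$.

\myparagraph{Processes} are given below, where $\pp,\pq,\pr$ are participants,
$\ell$ is a label and $0<\lambda<1$:
\[
\begin{array}{r@{\ }c@{\ }l}
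P,Q &::=& \nil \;\mid\; \pq!\ell\langle e\rangle.P \;\mid\;
   \sum_{i\in I}\pp_i?\ell_i(x_i).P_i\\[1mm]
 &\mid& \cond{e}{P}{Q}\;\mid\;\flip{\lambda}{P}{Q}\;\mid\;\mu X.P\;\mid\;X.
\end{array}
\]
Index sets are finite and nonempty. The pairs $(\pp_i,\ell_i)$ of an input are
distinct, as typing requires anyway, and the $\pp_i$ are its \emph{senders}.
Recursion is \emph{guarded}: in $\mu X.P$, the variable $X$ occurs only beneath
input or output prefixes. Whenever we inspect the shape of a process or a type,
we first unfold its leading $\mu$'s. A process is \emph{ready} if it is $\nil$,
an output or an input. We let $R$ range over closed ready processes.

\myparagraph{Sessions and reductions.}
A \emph{session} $M$ maps finitely many participants to closed processes.
It has three kinds of step.
\begin{itemize}
\item An \emph{internal step} of $\pp$ replaces $M(\pp)=\flip{\lambda}{P}{Q}$ by
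$P$ with probability $\lambda$ and by $Q$ otherwise, or replaces a conditional
by the branch that its guard selects.
\item The \emph{communication} $(\pp,\pq)\ell$ is enabled if
$M(\pp)=\pq!\ell\langle e\rangle.P$, the expression $e$ has a value $v$, and
$M(\pq)$ is an input with a branch $\pp?\ell(x).Q$. The two processes become $P$
and $Q\{v/x\}$.
\item An \emph{error step}, to a terminal state $\mathsf{error}$, is enabled if
$M(\pp)=\pq!\ell\langle e\rangle.P$ and $M(\pq)$ is an input that has $\pp$
among its senders but no branch $\pp?\ell$.
\end{itemize}

\begin{definition}[Outcome distribution]
\label{def:sem}
For closed $P$, the distribution $\sem{P}$ on ready processes is defined as
follows. If $P$ is $\nil$, an output or an input, it is the point mass at $P$.
For a conditional it is that of the selected branch, and is undefined if the
guard has no Boolean value. Finally,
\[
\sem{\flip{\lambda}{P}{Q}}=\lambda\sem{P}+(1-\lambda)\sem{Q},
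\qquad
\sem{\mu X.P}=\sem{P\{\mu X.P/X\}}.
\]
\end{definition}

The \emph{rank} of a process is the number of its flips, conditionals and
$\mu$'s that are not beneath a prefix. Each recursive clause lowers the rank,
the last by guardedness, so the definition is well founded. For the same reason
a participant takes only finitely many internal steps without communicating.
If $\sem{P}$ is defined, then so is the distribution of every internal reduct of
$P$, and every maximal sequence of internal steps from $P$ ends in the support
of $\sem{P}$.

\begin{example}[A race]
\label{ex:race}
Omitting payloads and trailing $\nil$'s, let
\begin{gather*}
M(\pp)=\flip{\tfrac12}{\pq!a}{\flip{\tfrac12}{\pq!a}{\pq!b}},\qquad
M(\pr)=\pq!m,\\
M(\pq)=\pp?a.\pr?m+\pp?b.\pr?m+\pr?m.
\end{gather*}
If $\pp$ sends first, everyone terminates. If $\pr$ sends first, $\pp$ is left
waiting.
\end{example}

\section{Probabilistic Session Types and Typing System}
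\label{sec:types}

\subsection{Types and Typing Contexts}

\myparagraph{Types} $T,S$ and \emph{output distributions} $D$ are given by
\[
\textstyle
T ::= \tend \mid \mathop{\&}_{i\in I}\pp_i?\ell_i(B_i).T_i
 \mid \sum_{i\in I}D_i \mid \mu\mathbf{t}.T \mid \mathbf{t},
\qquad
D ::= \bigoplus_{j\in J}\lambda_j{:}\,\pq_j!\ell_j\langle B_j\rangle.T_j.
\]
Types are closed and guarded. Within a \emph{branching} ($\&$) or a
distribution, the participant--label pairs are distinct. The $\lambda_j$ are
positive and sum to $1$. A \emph{selection} ($\sum$) with one \emph{summand} is
identified with that summand, and a distribution with one branch is written
$\pq!\ell\langle B\rangle.T$. A type is \emph{ready} if it is $\tend$, a
branching, or of the form $\pq!\ell\langle B\rangle.T$.

\begin{definition}[Subtyping]
\label{def:sub}
The relation $\subt$ is the largest one such that $T\subt T'$ implies one of the
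following.
\begin{enumerate}
\item Both types are $\tend$.
\item Both are branchings with the same set of senders, and for each branch
$\pp?\ell(B).S'$ of $T'$ there is a branch $\pp?\ell(B).S$ of $T$ with
$S\subt S'$.
\item Both are selections, and for each summand of $T$ there is a summand of
$T'$ with the same prefixes and probabilities, such that corresponding
continuations $S$ and $S'$ satisfy $S\subt S'$.
\end{enumerate}
We write $S\sqcup S'$ for a least upper bound (a \emph{join}), when one exists.
\end{definition}

\begin{definition}[Merge]
\label{def:merge}
The partial operation $T_1\sqcap_\lambda T_2$ is defined in these cases only.
\begin{enumerate}
\item $\tend\sqcap_\lambda\tend=\tend$.
\item The merge of two branchings keeps each common prefix whose continuations
have a join, and continues with that join. The operands and the result must have
the same senders.
\item The merge of two distributions gives each prefix $\lambda$ times its
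probability in the first plus $1-\lambda$ times its probability in the second.
A prefix present on one side keeps its continuation. A participant--label pair
present on both must carry the same sort, and continues with the join of its two
continuations, which must exist.
\item $(\sum_{i}D_i)\sqcap_\lambda(\sum_{j}D'_j)
      =\sum_{(i,j)}(D_i\sqcap_\lambda D'_j)$, if all these merges are defined.
\end{enumerate}
\end{definition}

\myparagraph{A typing context} $\Delta,\Theta$ maps finitely many participants
to types. A participant whose type is not ready has an \emph{internal step}.
A \emph{nondeterministic} step replaces a selection with several summands by any
one of them. A \emph{toss} replaces a distribution with several branches by
$\pq_j!\ell_j\langle B_j\rangle.T_j$ with probability $\lambda_j$.
The \emph{communication} $(\pp,\pq)\ell$ is enabled if
$\Delta(\pp)=\pq!\ell\langle B\rangle.S$ and $\Delta(\pq)$ has a branch
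$\pp?\ell(B).S'$. The two types then become $S$ and $S'$.

\begin{definition}[Safety]
$\Delta$ is \emph{safe} if the following holds in every $\Theta$ reachable from
it: when $\Theta(\pp)=\pq!\ell\langle B\rangle.S$ and $\Theta(\pq)$ is a
branching with $\pp$ among its senders, $(\pp,\pq)\ell$ is enabled.
\end{definition}

\subsection{Typing and Inversion}

Figure~\ref{fig:typing} gives the rules for $\Gamma\vdash P:T$, where $\Gamma$
assigns sorts to value variables and types to process variables. We write
$\vdash M:\Delta$ if $\Delta$ is safe, $M$ and $\Delta$ have the same
participants, and $\vdash M(\pp):\Delta(\pp)$ for each of them.

\begin{figure}[t]
\small
\begin{gather*}
\rn{t-nil}\ \frac{}{\Gamma\vdash\nil:\tend}
\qquad
\rn{t-var}\ \frac{}{\Gamma,X{:}T\vdash X:T}
\qquad
\rn{t-rec}\ \frac{\Gamma,X{:}T\vdash P:T}{\Gamma\vdash\mu X.P:T}
\\[1mm]
\rn{t-sel}\ \frac{\Gamma\vdash e:B\quad\Gamma\vdash P:T}
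 {\Gamma\vdash\pq!\ell\langle e\rangle.P:\pq!\ell\langle B\rangle.T}
\qquad
\rn{t-bra}\ \frac{\Gamma,x_i{:}B_i\vdash P_i:T_i\quad(i\in I)}
 {\Gamma\vdash\sum_{i\in I}\pp_i?\ell_i(x_i).P_i:
   \mathop{\&}_{i\in I}\pp_i?\ell_i(B_i).T_i}
\\[1mm]
\rn{t-cond}\ \frac{\Gamma\vdash e:\mathtt{bool}\quad\Gamma\vdash P_1:T\quad
 \Gamma\vdash P_2:T}{\Gamma\vdash\cond{e}{P_1}{P_2}:T}
\\[1mm]
\rn{t-flip}\ \frac{\Gamma\vdash P_1:T_1\quad\Gamma\vdash P_2:T_2}
 {\Gamma\vdash\flip{\lambda}{P_1}{P_2}:T_1\sqcap_\lambda T_2}
\qquad
\rn{t-sub}\ \frac{\Gamma\vdash P:T'\quad T'\subt T}{\Gamma\vdash P:T}
\end{gather*}
\caption{The typing rules of Junge et al.~\cite{JLPYP27}.}
\label{fig:typing}
\end{figure}

Typing is closed under \emph{substitution} of a value of sort $B$ for $x{:}B$,
and of a closed process of type $T$ for $X{:}T$. To see this, replace each axiom
for the variable by the derivation for the closed term, which is valid in any
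environment.

\begin{definition}[Fitting]
A ready process $R$ \emph{fits} a ready type $U$ in three cases:
\begin{enumerate}
\item $R=\nil$ and $U=\tend$;
\item $R=\pq!\ell\langle e\rangle.P$ and $U=\pq!\ell\langle B\rangle.S$, with
$\vdash e:B$ and $\vdash P:S$;
\item $R$ is an input and $U$ a branching with the same senders, and for each
branch $\pp?\ell(B).S$ of $U$ there is a branch $\pp?\ell(x).P$ of $R$ with
$x{:}B\vdash P:S$.
\end{enumerate}
A session fits a context with the same participants if it does so at each
participant.
\end{definition}

A little notation lets us treat all types alike. The \emph{key} $\kappa(R)$ is
$(\pq,\ell)$ if $R=\pq!\ell\langle e\rangle.P$, and is $*$ if $R$ is $\nil$ or
an input. A branch $\lambda{:}\,\pq!\ell\langle B\rangle.S$ of a distribution
$D$ has key $k=(\pq,\ell)$, and we put $D(k)=\lambda$ and
$D[k]=\pq!\ell\langle B\rangle.S$. We regard $\tend$ or a branching as its own
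only summand $D$, with the single key $*$, and put $D(*)=1$ and $D[*]=D$.
For all other keys, $D(k)=0$.

\begin{lemma}[Inversion]
\label{lem:inv}
\textnormal{(Proof in \S\ref{app:types}.)}
If $\vdash P:T$, then $\sem{P}$ is defined and $T$ has a summand $D$ such that
\begin{enumerate}
\item $\sem{P}\{R\mid\kappa(R)=k\}=D(k)$ for every key $k$; and
\item every $R$ in the support of $\sem{P}$ fits $D[\kappa(R)]$.
\end{enumerate}
\end{lemma}

We fix one such summand for each judgement and call it $D_{P,T}$.

\begin{lemma}[Matching]
\label{lem:match}
Let a session $N$ fit a safe context $\Theta$. Then $N$ has no error step, and
$N$ and $\Theta$ enable the same communications. If $(\pp,\pq)\ell$ takes them
to $N'$ and $\Theta'$, then $\vdash N'(\pp):\Theta'(\pp)$ and
$\vdash N'(\pq):\Theta'(\pq)$.
\end{lemma}
\begin{proof}
A communication $(\pp,\pq)\ell$, or the corresponding error step, requires that
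$\pp$ be at an output $\pq!\ell$ and be a sender of $\pq$. By fitting, this
condition holds in $N$ iff it holds in $\Theta$. Suppose it holds, with
$N(\pp)=\pq!\ell\langle e\rangle.P$ and $\Theta(\pp)=\pq!\ell\langle B\rangle.S$.
By safety, $\Theta(\pq)$ has a branch $\pp?\ell(B).S'$. By fitting, $N(\pq)$ has
a branch $\pp?\ell(x).Q$ with $x{:}B\vdash Q:S'$; moreover $\vdash P:S$, and $e$
has a value $v$ of sort $B$. So both sides enable $(\pp,\pq)\ell$, there is no
error, and $\vdash Q\{v/x\}:S'$ by substitution.
\end{proof}

\section{Properties of Typed Sessions}
\label{sec:properties}

\subsection{Paths, Schedulers and Properties}
\label{sec:paths}

In this subsection $C$ is a session or a context. An \emph{action} is a
communication, an error step, or the internal step of a given participant.
A nondeterministic action includes the summand chosen, so each enabled action
determines a distribution on successors. A \emph{path} is a finite or infinite
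sequence of steps, recorded with their actions and outcomes. It is
\emph{complete} if it is infinite or its last state has no step. A participant
\emph{terminates} on a path if it reaches $\nil$ or $\tend$.

\begin{definition}[Path properties]
\label{def:paths}
A complete path is \emph{fair} if
\begin{itemize}
\item[(F1)] every communication that is enabled infinitely often is taken
infinitely often; and
\item[(F2)] whenever a participant has an internal step enabled, it eventually
takes one.
\end{itemize}
It is \emph{live} if, whenever a participant is ready but not terminated, it
eventually takes part in a communication. It \emph{deadlocks} if it is finite,
does not end in $\mathsf{error}$, and some participant does not terminate.
\end{definition}

A \emph{scheduler} $\phi$ assigns an enabled action to each incomplete path from
$C$. For a finite path $g$, the \emph{cylinder} $\Cyl(g)$ is the set of its
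complete extensions. The cylinders generate the $\sigma$-algebra of
\emph{events}, which contains the three properties above. The probability
measure $\Prob^\phi_C$ gives $\Cyl(g)$ the product of the step probabilities of
$g$ if all its actions are those chosen by $\phi$, and $0$ otherwise.
A scheduler is \emph{fair} if its paths are almost surely fair.

\begin{definition}[Deadlock-freedom and liveness]
We write $\df(C)$ if no path from $C$ deadlocks, and $\live(C)$ if every fair
path from $C$ is live. Further,
\[
\Pdf(C)=\inf_{\phi\text{ fair}}\Prob^\phi_C(\text{no deadlock}),
\qquad
\Plive(C)=\inf_{\phi\text{ fair}}\Prob^\phi_C(\text{live}).
\]
\end{definition}

These are the notions of~\cite{JLPYP27}, stated once for both levels;
\S\ref{app:conv} checks the differences of presentation. We add one notion.
The \emph{observation} $\obs(\xi)$ of a complete path $\xi$ consists of its
sequence of communications and its set of terminating participants.
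Observations carry the $\sigma$-algebra generated by this set and the finite
prefixes of this sequence.

\subsection{The Shadow of a Fair Path}
\label{sec:shadow}

From now on, fix $\vdash M:\Delta$ and an order on the participants. Let $\xi$
be a fair path with states $M=M_0,M_1,\dots$, and put
\[
R_n(\pp)=\text{the first ready process among }M_n(\pp),M_{n+1}(\pp),\dots
\]
Suppose $\vdash M_n(\pp):T$. Then $\sem{M_n(\pp)}$ is defined, so by (F2) the
process $R_n(\pp)$ exists and lies in its support. To \emph{commit $\pp$ at time
$n$}, in a context where $\pp$ has this type $T$, is to take the
nondeterministic step and the toss
\[
T\;\longrightarrow\;D\;\longrightarrow\;D[\kappa(R_n(\pp))],
\qquad\text{where }D=D_{M_n(\pp),T}.
\]
The first is omitted if $T$ has one summand, and the second if $D$ has one key.
By Lemma~\ref{lem:inv}(2), $R_n(\pp)$ fits the resulting type.

\begin{definition}[Shadow]
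\label{def:shadow}
The \emph{shadow} $\xi^\sharp$ is the path from $\Delta$ built as follows.
It passes through contexts $\Delta_0,\Delta_1,\dots$, which are safe because
they are reachable from $\Delta$, and it maintains the invariant
\begin{equation}
\label{eq:inv}
\text{the session $R_n$ is defined and fits $\Delta_n$.}
\end{equation}
First commit all participants at time $0$, in order, to reach $\Delta_0$.
Then treat each step $M_n\to M_{n+1}$ in turn.
\begin{itemize}
\item If the step is internal, then $R_{n+1}=R_n$. Take no step, and put
$\Delta_{n+1}=\Delta_n$.
\item Otherwise it involves two ready participants $\pp,\pq$, at which $M_n$ and
$R_n$ agree. By \eqref{eq:inv} and Lemma~\ref{lem:match}, it is a communication
that $\Delta_n$ also enables, and the residual types of $\pp$ and $\pq$ type
$M_{n+1}(\pp)$ and $M_{n+1}(\pq)$. Take this communication, and commit $\pp$ and
$\pq$ at time $n+1$, in order, to reach $\Delta_{n+1}$. At all other
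participants neither $R_n$ nor $\Delta_n$ changes.
\end{itemize}
\end{definition}

The construction also shows that $\xi$ contains no error step, and that every
$\sem{M_n(\pp)}$ is defined: $M_n(\pp)$ is reached by internal steps from the
typed process at which $\pp$ was last committed.

\begin{lemma}[Shadow]
\label{lem:shadow}
If $\xi$ is a fair path from $M$, then $\xi^\sharp$ is a fair path from $\Delta$
and $\obs(\xi^\sharp)=\obs(\xi)$.
\end{lemma}
\begin{proof}
The two paths have the same communications, and $R_n(\pp)=\nil$ iff
$\Delta_n(\pp)=\tend$ by \eqref{eq:inv}. So their observations agree.

\emph{Completeness.} If there are infinitely many communications, $\xi^\sharp$
is infinite. Otherwise $\xi$ is finite, and its last state $M_n=R_n$ enables no
communication. By Lemma~\ref{lem:match}, neither does $\Delta_n$. Its types are
all ready, so it has no step.

\emph{(F2).} From each of its states, $\xi^\sharp$ proceeds by internal steps to
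some $\Delta_n$, where all types are ready.

\emph{(F1).} Suppose that $\alpha=(\pp,\pq)\ell$ is enabled infinitely often on
$\xi^\sharp$ but taken finitely often. Internal steps do not affect ready types,
so $\alpha$ is enabled in $\Delta_n$, and hence in $R_n$, for infinitely many
$n$. Choose such an $n$ after the last occurrence of $\alpha$ in $\xi$. The next
communication of $\pp$ could only be $\alpha$, so there is none, and
$M_m(\pp)=R_n(\pp)$ for all large $m$. Take any large $m$ such that $R_m$ enables
$\alpha$, and let $m'\ge m$ be the first time at which $\pq$ is ready. Then
$M_{m'}$ agrees with $R_m$ at $\pp$ and $\pq$, so it enables $\alpha$. Thus
$\alpha$ is enabled infinitely often on $\xi$, contradicting its fairness.
\end{proof}

\begin{lemma}[Observability]
\label{lem:obs}
A fair path from $M$ or from $\Delta$
\begin{enumerate}
\item deadlocks iff it has finitely many communications and some participant
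does not terminate;
\item is live iff every participant terminates or communicates infinitely often.
\end{enumerate}
\end{lemma}
\begin{proof}
The path has no error step, and is finite iff it has finitely many
communications. This gives~(1). For~(2), a participant that terminates or
communicates infinitely often consumes every prefix it reaches. Any other
participant becomes ready after its last communication, by \eqref{eq:inv} for
$M$ and by (F2) for $\Delta$. It then stays at a prefix forever.
\end{proof}

These two lemmas already give the qualitative half of the transfer theorem.

\begin{example}[The race continued]
\label{ex:shadow}
The session of Example~\ref{ex:race} is typed by
\[
\Delta(\pp)=\oplus\{\tfrac34{:}\,\pq!a,\ \tfrac14{:}\,\pq!b\},\quad
\Delta(\pr)=\pq!m,\quad
\Delta(\pq)=\&\{\pp?a.\pr?m,\ \pp?b.\pr?m,\ \pr?m\}.
\]
Let $\phi$ begin with the outer flip. On heads it lets $\pp$ send first.
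On tails it lets $\pr$ send, and only then runs the inner flip. Its three paths
have probabilities $\frac12,\frac14,\frac14$, and their shadows are
\[
\text{toss }a,\ (\pp,\pq)a,\ (\pr,\pq)m;\qquad\quad
\text{toss }a,\ (\pr,\pq)m;\qquad\quad
\text{toss }b,\ (\pr,\pq)m.
\]
The toss shows $a$ with probability $\frac34$, as the type demands. Looking
ahead matters here. Had we delayed the toss until $\pp$ became ready, a toss
preceding all communications would always show $a$.
\end{example}

\subsection{The Law of the Shadow}
\label{sec:law}

Fix a fair scheduler $\phi$ of $M$, and draw $\xi$ from $\Prob=\Prob^\phi_M$.
We discard the null set of unfair paths. Each finite prefix of $\xi^\sharp$ is
determined by a finite prefix of $\xi$, so the shadow map is measurable.
Let $\nu$ be the law of $\xi^\sharp$.

\begin{lemma}[Independence]
\label{lem:indep}
Let $h$ be a path of $n$ steps with $\Prob(\Cyl(h))>0$. Conditionally on
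$\Cyl(h)$, the processes $R_n(\pp)$ of the different participants are
independent, with laws $\sem{M_n(\pp)}$.
\end{lemma}
\begin{proof}
Fix a ready process $Q_\pp$ for each $\pp$. For $m\ge n$, let $P_m(\pp)$ be
$M_m(\pp)$ until $\pp$ is first ready, and $R_n(\pp)$ from then on, also beyond
the end of a finite path. Put
\[
Z_m=\prod_{\pp}\sem{P_m(\pp)}(Q_\pp)\;\in[0,1].
\]
The first $m$ steps determine the next action. A communication changes no
factor, as both its participants are already ready. An internal step changes at
most one factor, and preserves its conditional mean by
Definition~\ref{def:sem}. Hence $\Exp[Z_m\mid\Cyl(h)]=Z_n$ for all $m\ge n$.
On a fair path, $Z_m$ is eventually equal to the indicator of the event that
$R_n(\pp)=Q_\pp$ for all $\pp$. By bounded convergence, this event has
conditional probability $Z_n=\prod_\pp\sem{M_n(\pp)}(Q_\pp)$.
\end{proof}

For a finite path $g$ from $\Delta$ and an action $\alpha$ enabled at its end,
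let $\Cyl(g\alpha)$ be the set of complete paths that follow $g$ and then take
$\alpha$. Call a probability measure $\rho$ on the complete paths from $\Delta$
\emph{unbiased} if
\begin{equation}
\label{eq:unbiased}
\rho(\Cyl(g\alpha\Theta))=\lambda\cdot\rho(\Cyl(g\alpha))
\end{equation}
whenever $\alpha$ leads from the end of $g$ to $\Theta$ with probability
$\lambda$.

\begin{lemma}[No bias]
\label{lem:unbiased}
The law $\nu$ of the shadow is unbiased.
\end{lemma}
\begin{proof}
Only a toss has more than one outcome. So let $\alpha$ be a toss of $\pp$, let
$D$ be the type of $\pp$ at the end of $g$, and let $g$ contain $c$
communications. Split the event $E=\{\xi^\sharp\in\Cyl(g\alpha)\}$ according to
the shortest prefix $h$ of $\xi$ that contains $c$ communications. Consider one
piece $E\cap\Cyl(h)$ of positive probability, where $h$ has $n$ steps.

On this piece, the toss belongs to the commitment of $\pp$ at time $n$. Its
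outcome is therefore $D[\kappa(R_n(\pp))]$, and $D=D_{M_n(\pp),T}$ for some $T$.

All that precedes this outcome on the shadow is determined by $h$ and the
$R_n(\pr)$ with $\pr\ne\pp$. Indeed, an earlier commitment, of $\pr$ at a time
$m\le n$, looks ahead only to $R_m(\pr)$. This process can be read off $h$ if
$\pr$ communicates between times $m$ and $n$, and equals $R_n(\pr)$ otherwise.
For $\pr=\pp$ the first case applies, because $\pp$ is committed again only
after it communicates.

Within $\Cyl(h)$, membership of $E$ thus depends only on
$(R_n(\pr))_{\pr\ne\pp}$. By Lemma~\ref{lem:indep}, $R_n(\pp)$ still has law
$\sem{M_n(\pp)}$ given $E\cap\Cyl(h)$. By Lemma~\ref{lem:inv}(1), the outcome of
the toss is then $D[k]$ with probability $D(k)$. Summing over the countably many
$h$ gives~\eqref{eq:unbiased}.
\end{proof}

An unbiased law is the law of a scheduler that randomises at each step.
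All of its random choices can be made in advance, one for each history.
This is Kuhn's argument~\cite{Kuhn53}.

\begin{lemma}[Mixing]
\label{lem:kuhn}
\textnormal{(Proof in \S\ref{app:kuhn}.)}
For every unbiased $\rho$ there is a randomly chosen scheduler $\Psi$ of
$\Delta$ such that $\rho(A)=\Exp[\Prob^\Psi_\Delta(A)]$ for all events $A$.
\end{lemma}

\subsection{Transferring Deadlock-Freedom and Liveness}
\label{sec:main}

\begin{theorem}[Observations]
\label{thm:mixture}
Let $\vdash M:\Delta$ and let $\phi$ be a fair scheduler of $M$. There is a
randomly chosen scheduler $\Psi$ of $\Delta$, almost surely fair, such that for
every measurable set $O$ of observations
\[
\Prob^\phi_M(\obs\in O)=\Exp\bigl[\Prob^\Psi_\Delta(\obs\in O)\bigr].
\]
In particular, the left-hand side lies between the infimum and the supremum of
$\Prob^\psi_\Delta(\obs\in O)$ over fair schedulers $\psi$ of $\Delta$.
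\end{theorem}
\begin{proof}
By Lemma~\ref{lem:unbiased}, we may apply Lemma~\ref{lem:kuhn} to $\nu$.
By Lemma~\ref{lem:shadow},
$\Exp[\Prob^\Psi_\Delta(\text{fair})]=\nu(\text{fair})=1$, so $\Psi$ is almost
surely a fair scheduler. The same lemma gives
$\Prob^\phi_M(\obs\in O)=\nu(\obs\in O)$.
\end{proof}

\begin{theorem}[Transfer; {\cite[Theorems~4.26 and~4.27]{JLPYP27}}]
\label{thm:transfer}
Let $\vdash M:\Delta$. Then
\begin{enumerate}
\item $\df(\Delta)$ implies $\df(M)$, and $\live(\Delta)$ implies $\live(M)$;
\item $\Pdf(\Delta)\le\Pdf(M)$ and $\Plive(\Delta)\le\Plive(M)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) A deadlocking path is fair: it is finite, and an enabled internal step stays
enabled until it is taken. So a failure of $\df(M)$ or of $\live(M)$ is
witnessed by a fair path $\xi$. By Lemmas~\ref{lem:shadow} and~\ref{lem:obs},
$\xi^\sharp$ witnesses the same failure for $\Delta$.

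(2) By Lemma~\ref{lem:obs}, on fair paths each property has the form
$\obs\in O$, with the same measurable $O$ for $M$ and for $\Delta$. Apply
Theorem~\ref{thm:mixture} and take the infimum over $\phi$.
\end{proof}

\begin{corollary}
If $\vdash M:\Delta$, then $\Pdf(\Delta)=1$ implies $\Pdf(M)=1$, and
$\Plive(\Delta)=1$ implies $\Plive(M)=1$.
\end{corollary}

\begin{example}[The mixture is needed]
In Example~\ref{ex:shadow}, $\phi$ deadlocks with probability $\frac12$.
No single scheduler of $\Delta$ matches this, since the possible values are
$0,\frac14,\frac34$ and $1$. The scheduler $\Psi$ tosses first, and lets $\pr$
send after $b$. After $a$ it is chosen to favour $\pp$ with probability
$\frac23$ and $\pr$ with probability $\frac13$. Its mean deadlock probability is
$\frac23\cdot\frac14+\frac13\cdot1=\frac12$.
\end{example}

\section{Related Work and Conclusion}
\label{sec:related}

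\myparagraph{The original proof.}
The calculus, the typing system and Theorem~\ref{thm:transfer} are due to Junge
et al.~\cite{JLPYP27}, whose proof is the only earlier one we know. Several of
its ingredients remain in ours. Lemmas~\ref{lem:inv} and~\ref{lem:match} are
compact forms of their process inversion lemma and their correspondence at
normal forms. Lemma~\ref{lem:obs}(2) plays the role of their characterisation of
non-liveness by permanent blocking. They also argue fairness from the
persistence of an unsent output, and they also finish by averaging over
deterministic schedulers. The idea of resolving internal choices early is
present in their internal-first schedulers.

The proofs differ in the direction of the construction. Theirs runs the context
and samples a compatible history of the session. For that, both sides must
advance in the same rounds. This is why it needs the internal-first
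transformation, with its own coupling and fairness argument, and then
normalisation of distributions, typing couplings and conditional resampling.
We compute the context's path from the session's, under the given scheduler, so
there are no rounds to align. Definition~\ref{def:shadow} and
Lemmas~\ref{lem:shadow}, \ref{lem:indep} and~\ref{lem:unbiased} replace all of
these constructions. Moreover, we never retype a session part-way through a tree
of flips, and every context we use is reachable from $\Delta$. This removes
subject reduction, the closure of safety under merging and subtyping, and the
simulation lemmas behind them. Even transitivity of subtyping is not used.

\myparagraph{Transfer results for multiparty sessions.}
Scalas and Yoshida~\cite{SY19} introduced the bottom-up transfer of properties
from contexts to non-probabilistic processes. Keskin et al.~\cite{KYG26}
mechanise a liveness proof that lifts session paths to context paths by subject
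reduction. Without coins, such a lifting has no odds to preserve.
Raimalani~\cite{Rai24} studies bottom-up types with probability intervals,
proving subject reduction and sketching session fidelity.

\myparagraph{Prophecies, coins and mixed strategies.}
Letting an abstract run depend on the future of a concrete one is the idea of
the prophecy variables of Abadi and Lamport~\cite{AL91}. It needs care in the
presence of probability. Gregersen et al.~\cite{GAHTB24} show that the usual
prophecy rules are unsound in their coupling logic, which presamples coins on
tapes instead. Lemma~\ref{lem:unbiased} is what makes our look-ahead sound.
Lemma~\ref{lem:indep} is in the spirit of Segala's coin
lemmas~\cite[Chapter~6]{Seg95}. Lemma~\ref{lem:kuhn} is the easy direction of
Kuhn's theorem~\cite{Kuhn53}, extended to infinite games by Aumann~\cite{Aum64}.
Chatterjee et al.~\cite{CDGH15} use a decomposition of this kind to derandomise
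strategies in Markov decision processes.

\myparagraph{Conclusion.}
Both halves of the transfer theorem come from one map on fair paths.
The map preserves fairness and observations, and it keeps the coins of the types
unbiased. Deadlock-freedom and liveness enter only through
Lemma~\ref{lem:obs}, so any other measurable property of observations has its
bounds transferred by Theorem~\ref{thm:mixture} without further proof.

\appendix

\section{Appendix for Section~\ref{sec:types}}
\label{app:types}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
Subtyping is reflexive, because the identity satisfies the clauses of
Definition~\ref{def:sub}. Also, for ready types $U$ and $U'$,
\begin{equation}
\label{eq:mono}
\text{if $R$ fits $U$ and $U\subt U'$, then $R$ fits $U'$.}
\end{equation}
Indeed, $U'$ has the same shape and senders as $U$, and each prefix of $U'$
occurs in $U$ with a continuation that is a subtype. So \rn{t-sub} applies to
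the continuations.

We use induction on the rank of $P$ and, for equal ranks, on the derivation of
$\vdash P:T$. The last rule is not \rn{t-var}, as the environment is empty.

\smallskip\noindent
\emph{Cases \rn{t-nil}, \rn{t-sel}, \rn{t-bra}.}
Here $P$ and $T$ are ready, and the premises say that $P$ fits $T$. Take $D=T$.

\smallskip\noindent
\emph{Cases \rn{t-cond}, \rn{t-rec}.}
Let $P'$ be the branch selected by the guard, which has a Boolean value, or the
one-step unfolding of $P$. Then $\vdash P':T$, by a premise or by substitution.
The process $P'$ has lower rank and $\sem{P}=\sem{P'}$, so the induction
hypothesis gives the claim.

\smallskip\noindent
\emph{Case \rn{t-sub}.}
We have $\vdash P:T'$ and $T'\subt T$. Let $D'$ be the summand of $T'$ given by
the induction hypothesis. By Definition~\ref{def:sub}, $T$ has a summand $D$ with
the same keys, such that $D(k)=D'(k)$ and $D'[k]\subt D[k]$ for each of them.
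So (1) is unchanged, and (2) follows from~\eqref{eq:mono}.

\smallskip\noindent
\emph{Case \rn{t-flip}.}
We have $P=\flip{\lambda}{P_1}{P_2}$ and $T=T_1\sqcap_\lambda T_2$, with
$\vdash P_b:T_b$ for $b=1,2$. Let $D_b$ be the summand of $T_b$ given by the
induction hypothesis. By Definition~\ref{def:merge}, $D=D_1\sqcap_\lambda D_2$ is
a summand of $T$, and $D(k)=\lambda D_1(k)+(1-\lambda)D_2(k)$ for all $k$.
Since $\sem{P}=\lambda\sem{P_1}+(1-\lambda)\sem{P_2}$, this gives~(1).

Next, $D_b[k]\subt D[k]$ for every key $k$ of $D_b$. For $\tend$ this is
immediate. For branchings, the merge keeps the senders, may drop branches, and
replaces the remaining continuations by upper bounds. For distributions, it
keeps each continuation or replaces it by an upper bound. Every $R$ in the
support of $\sem{P}$ is in the support of some $\sem{P_b}$, so (2) follows
from~\eqref{eq:mono}.
\end{proof}

\section{Appendix for Section~\ref{sec:properties}}

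\subsection{Proof for \S\ref{sec:law}}
\label{app:kuhn}

\begin{proof}[Proof of Lemma~\ref{lem:kuhn}]
There are countably many incomplete paths $g$ from $\Delta$. Choose the actions
$\Psi(g)$ independently, with $\Psi(g)=\alpha$ having probability
\[
\sigma(g,\alpha)=\rho(\Cyl(g\alpha))\,/\,\rho(\Cyl(g)).
\]
These numbers sum to $1$ over the enabled actions, since every complete
extension of $g$ takes one of them. If the denominator is $0$, let
$\sigma(g,\cdot)$ be any distribution on the enabled actions.

Let $g$ be a finite path with actions $\alpha_1,\dots,\alpha_m$ and step
probabilities $\lambda_1,\dots,\lambda_m$, and let $g_i$ be its prefix of $i$
steps. Then $\Prob^\Psi_\Delta(\Cyl(g))$ equals $\prod_i\lambda_i$ if
$\Psi(g_{i-1})=\alpha_i$ for all $i$, and $0$ otherwise. The prefixes are
distinct, so by independence
\[
\Exp\bigl[\Prob^\Psi_\Delta(\Cyl(g))\bigr]
=\prod_{i=1}^m\lambda_i\,\sigma(g_{i-1},\alpha_i)
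=\rho(\Cyl(g)).
\]
The last equality holds because \eqref{eq:unbiased} gives
$\rho(\Cyl(g_i))=\lambda_i\,\sigma(g_{i-1},\alpha_i)\,\rho(\Cyl(g_{i-1}))$.

The events $A$ for which $\Prob^\Psi_\Delta(A)$ is a random variable with mean
$\rho(A)$ form a Dynkin system. It contains the cylinders, which together with
$\emptyset$ are closed under intersection. By Dynkin's theorem it contains all
events.
\end{proof}

\subsection{Comparison with the Original Definitions}
\label{app:conv}

This subsection plays no part in the proofs. It checks that
Theorem~\ref{thm:transfer} covers the statement of~\cite{JLPYP27}.
As in the proofs there, termination is read up to unfolding. We write infima
where that paper writes minima, so we need not assume that they are attained.

\myparagraph{Fairness and liveness.}
For sessions, \cite{JLPYP27} states (F1) for pairs $(\pp,\pq)$ without fixing
the label. This is equivalent, because there are finitely many labels and a
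sender stays at its output until that output is consumed. It states (F2) for
every participant at a flip or a conditional. This is also equivalent, because
by \eqref{eq:inv} no guard on a fair path of a typed session is stuck. Its
liveness clauses name the communication that must occur, which is necessarily
the participant's next one.

\myparagraph{Schedulers.}
A scheduler in~\cite{JLPYP27} names a participant, and also a successor for a
nondeterministic step. This determines an action, since a communication is
determined by its sender. Those schedulers see only the states of a history.
For contexts this makes no difference: a scheduler can recompute its own past
actions, and distinct outcomes of a toss are distinct states. For sessions our
class is at least as large, which can only strengthen the theorem.

\myparagraph{Paths as sequences of states.}
Paths in~\cite{JLPYP27} are written as sequences of states, although the proofs
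there speak of the action taken at each step, as we do. One could instead count
a step as every action able to produce it. The theorem holds on that reading
too. An internal step changes a participant that no other action can change, so
only communications can be confused with each other.

Forgetting the actions clearly preserves fairness. Conversely, given a fair
sequence of states, label each step by its least recently used candidate.
Only finitely many communications exist, so one that is a candidate infinitely
often is chosen infinitely often, and the labelled path is fair. The rule does
not consult the future, so it also turns a scheduler that is fair on this
reading into one that is fair on ours, with the same law of states.

Deadlock depends only on the states, and on fair paths the two readings of
liveness agree. A live path stays live when its actions are forgotten. On a fair
path that is not live, some participant stays at a prefix without ever
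communicating again. By (F1), from some time on no communication involving it is
enabled, so no later step can be read as involving it.

\end{document}
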